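\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bu}{\bar{u}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\begin{abstract}
Approximate bisimulation entered symbolic control because exact finite bisimulations were known only for special classes of systems. In this paper we prove that exact ones are in fact exceptional. We consider real analytic control--affine systems with inputs in a hyper rectangle, on a compact invariant set where the input vector fields are independent and the strong accessibility rank condition holds. We show that if the sampling time is small enough, a bisimulation with countably many sufficiently small classes can exist only if the system is locally a product of scalar systems, each with its own input. No stability is assumed and the classes can be arbitrary sets. For single--input systems of dimension at least two, the only bisimulation equivalence with small classes is equality, and for fully actuated mechanical systems the same is true of simulation preorders. For controllable linear systems on $\R^n$, with independent inputs ranging over a hyper rectangle around the origin, the answer is complete at all small sampling times: exact countable models of every precision exist if and only if the system consists of uncoupled integrators, each with commensurable input bounds.
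\end{abstract}

\title[Rigidity of exact bisimulations]{Rigidity of exact bisimulations for strongly accessible analytic control systems\\ under fast sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A symbolic model replaces the continuum of states of a control system by finitely or countably many symbols. The most faithful way of doing so comes from concurrency theory \cite{Mil,Par}. One partitions the state space so that the cells reachable in one step from a state depend only on the cell of that state. The quotient is then bisimilar to the system, and the current symbol is read off the current state. Since the work of Alur and Dill on timed automata \cite{AD}, a basic question has been which continuous systems can be partitioned in this way. What is known falls into three lines of research:
\begin{itemize}
\item[(i)] \textbf{Exact bisimulations} have been constructed for sampled rectangular automata \cite{HK}, o--minimal hybrid systems \cite{LPS}, controllable discrete--time linear systems \cite{TP}, stable switched linear systems \cite{GDLB}, and some linear systems with finitely many input values \cite{FT};
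\item[(ii)] \textbf{Relaxed notions} cover much larger classes. Pola, Girard and Tabuada \cite{PGT} obtained models that are approximately bisimilar \cite{GP} to incrementally stable systems, and one--sided abstractions need no stability \cite{ZPMT,RWR};
\item[(iii)] \textbf{Obstructions} are known for particular systems and partitions \cite{Hen,LPS,Lun} and for unstable systems \cite{PGT,FT}.
\end{itemize}
These lines are compared with our results in the last section.

The starting point of \cite{PGT} is the expectation that more systems have approximate models than exact ones. The known obstructions say little about this for the stable systems treated there. The partition is chosen by the designer, so the failure of a given grid does not rule out a partition adapted to the dynamics. The aim of this paper is to deal with all fine partitions at once.

\emph{We consider analytic control--affine systems with inputs in a hyper rectangle, which have independent input vector fields and satisfy the strong accessibility rank condition on a compact invariant set. We show that, for all small sampling times, such a system has no exact symbolic model with small cells unless it has the local form
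\begin{equation}\label{decoupled}
\dot{x}_i=f_i(x_i)+u_i,\qquad i=1,\dots,n.
\end{equation}
If there is one input and $n\geq2$, a bisimulation with small cells cannot merge even two states.}

For fully actuated mechanical systems the last statement extends to simulation preorders. For controllable linear systems on $\R^n$, with independent inputs whose range has the origin in its interior, we also settle the case (\ref{decoupled}): under fast sampling, only the dynamics of rectangular automata remain. We illustrate the results on the pendulum of \cite{PGT}.

\section{Control systems and accessibility notions}

\subsection{Notations}
We write $\Vert\cdot\Vert$ for the infinity norm and its induced matrix norm, $\langle\cdot,\cdot\rangle$ for the scalar product, and $e_j$ for the coordinate vectors. For a relation $R$ we set $R(x)=\{x':(x,x')\in R\}$. Finite sets are regarded as countable. The Lie bracket is $\ad_hg=[h,g]=Dg\,h-Dh\,g$, and $\cI=\{1,\dots,m\}$.

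\subsection{Control systems}

\begin{definition}
A \emph{control system} $\Sigma$ is given by
\[
\dot{x}=f_u(x):=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad u\in U=[a_1,b_1]\times\dots\times[a_m,b_m],
\]
where $a_i<b_i$ and $f,g_1,\dots,g_m$ are real analytic vector fields on $\R^n$. A nonempty set $X\subseteq\R^n$ is \emph{invariant} if every trajectory that starts in $X$ and is driven by a measurable $U$--valued input stays in $X$ for all positive times.
\end{definition}

Vertices of $U$ are denoted by $\bu$. The \emph{signs} of $\bu$ are $s_i=1$ if $\bu_i=a_i$ and $s_i=-1$ if $\bu_i=b_i$, so that
\begin{equation}\label{signs}
s_i(u_i-\bu_i)\geq0\quad\text{for all }u\in U.
\end{equation}
The vector fields $f_{\bu}$ span the same real vector space as $f,g_1,\dots,g_m$.

\subsection{Accessibility notions}
For $J\subseteq\cI$ let $\cG_J(x)$ be the span of the vectors $g_i(x)$, $i\in J$. Let $\cL_J^{\bu}(x)$ be the span of the values at $x$ of the brackets
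\begin{equation}\label{brackets}
\ad_{h_1}\cdots\ad_{h_r}g_i,\qquad r\geq0,\quad i\in J,\quad h_1,\dots,h_r\in\{f_{\bu}\}\cup\{g_j:j\in J\}.
\end{equation}
This is the strong accessibility distribution \cite{SJ} of the system in which the inputs outside $J$ are frozen at their values in $\bu$. For $J=\cI$ it does not depend on $\bu$ and is denoted by $\cL(x)$. Our assumptions on an invariant set $X$ are:
\begin{itemize}
\item[(A1)] $g_1(x),\dots,g_m(x)$ are linearly independent for every $x\in X$;
\item[(A2)] $\cL(x)=\R^n$ for every $x\in X$.
\end{itemize}

\begin{theorem}[\cite{Kre}]\label{krener}
If the Lie algebra generated by a family of smooth vector fields has full rank at $x$, then for every $\theta>0$ the set of points reached from $x$ by following finitely many of these fields forward, for a total time less than $\theta$, has nonempty interior.
\end{theorem}

Under (A2) this applies to the family $\{f_{\bu}\}$. In particular $X$ has nonempty interior.

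Let $\Omega\supseteq X$ be the open set where the $g_i$ are independent. We call $N\subseteq\cI$ \emph{closed} if $[h,g_k]\in\cG_N$ on $\Omega$ for all $k\in N$ and $h\in\{f,g_1,\dots,g_m\}$. This is the vanishing of analytic minors, so it suffices to check it on a nonempty open subset of $\Omega$. If $N$ is closed, $\cG_N$ is involutive and its leaves foliate $\Omega$. For $N=\varnothing$ the leaves are points.

\begin{definition}
An input $k\in\cI$ is \emph{isolated} if:
\begin{itemize}
\item[(I1)] the set $\{k\}$ is closed;
\item[(I2)] $\cL^{\bu}_{\cI\setminus\{k\}}(x)\neq\R^n$ for every vertex $\bu$ and every $x\in\R^n$.
\end{itemize}
The set of isolated inputs is denoted by $N_*$. The system is \emph{decoupled} if $m=n$ and it has the form (\ref{decoupled}) in suitable coordinates around each point of $\Omega$.
\end{definition}

Condition (I1) says that $u_k$ drives a single coordinate, which influences no other. Condition (I2) says that the other inputs cannot take its place. By (I1), the set $N_*$ is closed.

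\section{Exact bisimulation}

Given an invariant set $X$ and a sampling time $\tau>0$, let $T_\tau(\Sigma)$ be the transition system in which:
\begin{itemize}
\item the set of states is $X$;
\item the set of labels is any set of measurable maps $[0,\tau]\to U$ that contains all the constant ones;
\item $x\to p$ if some label steers $x$ to $p$ in time $\tau$.
\end{itemize}
This includes both semantics of \cite{PGT}, with measurable and with piecewise--constant inputs. None of the thresholds below depends on the choice of labels.

\begin{definition}
A reflexive and transitive relation $R\subseteq X\times X$ is a \emph{simulation preorder} of $T_\tau(\Sigma)$ if, whenever $(x,x')\in R$ and $x\to p$, there is a transition $x'\to p'$ with $(p,p')\in R$. It is a \emph{bisimulation equivalence} if it is also symmetric. Its \emph{mesh} is $\sup\{\Vert x-x'\Vert:(x,x')\in R\}$. An \emph{exact symbolic model of precision $\varepsilon$} is the quotient of $T_\tau(\Sigma)$ by a bisimulation equivalence with countably many classes and mesh at most $\varepsilon$.
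\end{definition}

The classes need not be connected or measurable. As in \cite{PGT}, the two transitions may use different inputs, so our negative results hold a fortiori when the inputs must agree.

Suppose that the state is observed through a quantizer with cells of diameter at most $\varepsilon$, and that every state is bisimilar, for this output, to a state of some countable transition system. Then bisimilarity between states of $X$ has countably many classes and mesh at most $\varepsilon$. The definition therefore covers all exactly bisimilar countable models of a finely observed system.

\section{Exactly bisimilar symbolic models}\label{sec:main}

The following is the main result of the paper.

\begin{theorem}\label{main}
Let $X$ be a compact invariant set of $\Sigma$ satisfying {\rm(A1)} and {\rm(A2)}. There exists $\varepsilon_0>0$ such that, for every $\tau\leq\varepsilon_0$ and every bisimulation equivalence of $T_\tau(\Sigma)$ of mesh at most $\varepsilon_0$, each class is contained in a leaf of $\cG_{N_*}$. Consequently, for $\tau\leq\varepsilon_0$:
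\begin{itemize}
\item[(a)] if $T_\tau(\Sigma)$ has an exact symbolic model of precision $\varepsilon_0$, then $\Sigma$ is decoupled;
\item[(b)] if no input is isolated, in particular if $m=1$ and $n\geq2$, then equality is the only bisimulation equivalence of mesh at most $\varepsilon_0$.
\end{itemize}
\end{theorem}

No relation between the sampling time and the mesh is required. The mechanism can be seen on the double integrator. Let $\delta$ be the mesh. In a short time $\theta$, the difference between the positions of two equivalent states changes by $O(\theta\delta)$. In that time the state which is behind can be steered to an almost foremost point of some class, and its partner cannot end up appreciably ahead of that point. Hence equivalent states differ in position by $o(\delta)$. A difference in velocity of order $\delta$, however, persists when the faster state uses the largest input, and it creates a difference in position of order $\delta$. So all differences are $o(\delta)$, which is absurd unless $\delta=0$.

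In general, differences in several input directions may compensate one another, and the classes may have widths of different orders in different directions. Lemma \ref{transfer} deals with the first difficulty, and an induction on closed sets of inputs deals with the second.

\subsection{Two lemmas on accessibility}
The next two lemmas are local, and hold for systems defined on an open subset of $\R^n$.

A \emph{pulse train} based at $\bu$, with \emph{pattern} $(i_1,\dots,i_r)$, is an input on $[0,\theta]$ made of consecutive pieces of positive lengths $t_0,\dots,t_{2r}$. On the piece of length $t_{2l-1}$, a \emph{pulse} of input $i_l$, it equals $\bu$ with coordinate $i_l$ switched to the opposite bound. On the other pieces, the \emph{rests}, it equals $\bu$. We regard pulses as closed intervals, and we allow $r=0$. For $p\in\R^r$, the \emph{perturbed train} is obtained by moving coordinate $i_l$ on the $l$--th pulse by $p_l$ towards the interior of its range. It is $U$--valued for small $p\geq0$. The train is \emph{regular} at $x$ if the map from $p$ to the endpoint of the trajectory from $x$ has surjective derivative at $p=0$.

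The first lemma adapts the maximal rank argument of \cite{SJ,Kre}.

\begin{lemma}\label{pulses}
If $\cL^{\bu}_J(x)+\cG_{J'}(x)=\R^n$, there is a pattern, made of indices in $J$ followed by indices in $J'$, for which there are pulse trains based at $\bu$, regular at $x$, and of arbitrarily small duration.
\end{lemma}

\begin{proof}
Allow the lengths $t=(t_0,\dots,t_{2r})$ to be any real numbers with $\sum|t_j|<\theta_0$, where $\theta_0$ is small and independent of the pattern. Pull $g_{i_l}$ back to $x$ by the flow of the train, and let $\gamma_l(t)$ be the mean of this vector over the $l$--th pulse, or its value there if $t_{2l-1}=0$. The map $\gamma_l$ is analytic. If $\Phi$ is the derivative at $x$ of the flow of the whole train, the derivative of the endpoint with respect to $p_l$ is $\pm t_{2l-1}\Phi\gamma_l(t)$. By analyticity it suffices to find a pattern of the stated form, and one $t$, for which the $\gamma_l(t)$ span $\R^n$.

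Among all patterns with indices in $J$ and all $t$, maximize the dimension of $S=\operatorname{span}\{\gamma_l(t)\}$. By analyticity the maximum is attained at some $t^*$ so small that the endpoint $x^*$ satisfies $\cL^{\bu}_J(x^*)+\cG_{J'}(x^*)=\R^n$. Let $S$ and $\Phi$ refer to this train. Extend it by short pieces, along which the vector fields $h_1,\dots,h_k$ are those of rests or of pulses in $J$, and then by a pulse of length zero with index $i\in J$. By maximality the vector $\gamma$ of the last pulse lies in $S$. Differentiating it once in each of the $k$ new lengths, at zero, gives
\[
\Phi^{-1}(\ad_{h_1}\cdots\ad_{h_k}g_i)(x^*)\in S.
\]
Hence $\Phi^{-1}\cL^{\bu}_J(x^*)\subseteq S$. Now append to the maximizing train one pulse for each index in $J'$, with all new lengths equal to zero. The vectors $\gamma_l$ then span $S+\Phi^{-1}\cG_{J'}(x^*)=\R^n$.
\end{proof}

\begin{lemma}\label{module}
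Let $P\subseteq\cI$. Suppose that on an open set the $g_i$ are independent and $[h,g_k]\in\cG_{\cI}$ for all $k\in P$ and $h\in\{f,g_1,\dots,g_m\}$. Then $\cL=\cL^{\bu}_{\cI\setminus P}+\cG_P$ on this set, for every vertex $\bu$.
\end{lemma}

\begin{proof}
Let $J=\cI\setminus P$, and let $\mathcal{M}$ be the module over the smooth functions generated by all the $g_i$ and the brackets (\ref{brackets}). It is invariant under $\ad_h$ for $h=f_{\bu}$ and for $h=g_j$, $j\in J$. We show by induction on the length of a generator $Y$ that $[g_k,Y]\in\mathcal{M}$ for all $k\in P$. For $Y=g_i$ this is the hypothesis. For $Y=[h,Y']$ write $[g_k,h]=\sum_ic_ig_i$ with smooth $c_i$. The Jacobi identity gives
\[
[g_k,Y]=\sum_i\bigl(c_i[g_i,Y']-(Y'c_i)g_i\bigr)+[h,[g_k,Y']]\in\mathcal{M}.
\]
Thus $\mathcal{M}$ is invariant under $\ad_f$ and all $\ad_{g_i}$, and it contains the brackets that span $\cL$. The other inclusion is clear.
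\end{proof}

\subsection{Limit displacements}\label{sec:limit}
Fix a closed set $N$, and put $M=\cI\setminus N$ and $d=n-|N|$. Each point of $X$ has an analytic coordinate cube with coordinates $(\zeta,z)\in\R^{|N|}\times\R^d$ in which $\cG_N$ is spanned by the $\zeta$--directions. Write $\pi(x)=z$. Since $N$ is closed, the $z$--components of $f$ and of the $g_i$ do not depend on $\zeta$. They define the \emph{reduced system}, whose inputs are indexed by $M$ and whose vector fields we denote by the same letters. Its distribution $\cL^{\bu}_J$ is the image under $D\pi$ of the distribution $\cL^{\bu}_{J\cup N}$ of $\Sigma$. It satisfies (A1) and (A2) at the images of points of $X$.

Let $R_\nu$ be simulation preorders of $T_{\tau_\nu}(\Sigma)$, where $\tau_\nu$ and the mesh of $R_\nu$ tend to zero. Write $X$ as a finite union of compact sets $X_\alpha$, each inside a cube $O_\alpha$ as above with projection $\pi_\alpha$. For large $\nu$ define the \emph{transverse mesh}
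\[
\delta_\nu=\max_\alpha\,\sup\{\Vert\pi_\alpha(x')-\pi_\alpha(x)\Vert:(x,x')\in R_\nu,\ x\in X_\alpha\}.
\]
If $\delta_\nu=0$, each set $R_\nu(x)$ lies in a leaf of $\cG_N$. In the rest of this subsection we suppose that $\delta_\nu>0$ for all $\nu$.

Along a subsequence, the value $\delta_\nu/2$ is exceeded for a fixed $\alpha$ by pairs whose first points converge to some $x_0\in X_\alpha$. Let $\pi=\pi_\alpha$, and let $O$ be a small open cube around $x_0$ with compact closure in $O_\alpha$. On overlaps $\pi$ is locally a smooth function of the other projections. By compactness there is $C_1$ such that, for large $\nu$,
\begin{equation}\label{compare}
\Vert\pi(x')-\pi(x)\Vert\leq C_1\delta_\nu\quad\text{whenever }(x,x')\in R_\nu,\ x\in O.
\end{equation}
Complete the reduced fields $g_i$, $i\in M$, to a frame on the closure of $\pi(O)$ by constant vectors, indexed by a new set $K$. Let $\Gamma(z)$ be the matrix of this frame. From now on coordinates in the frame are indexed by $M\cup K$, and vectors in $\R^M$ are extended by zero on $K$. The \emph{displacement} of a pair is
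\[
y_\nu(x,x')=\delta_\nu^{-1}\,\Gamma(\pi(x'))^{-1}\bigl(\pi(x')-\pi(x)\bigr).
\]
By (\ref{compare}) it is bounded on related pairs by a constant $C_0$.

For $x\in X\cap O$ let $V(x)$ be the set of all limits of $y_\nu(x_\nu,x'_\nu)$ along subsequences, where $(x_\nu,x'_\nu)\in R_\nu$ and $x_\nu\to x$. The map $V$ is bounded and has closed graph, so it is upper semicontinuous. We have $V(x_0)\neq\{0\}$. If the $R_\nu$ are symmetric, then $V(x)=-V(x)$. Finally, let $\Lambda^{\bu}(x)$ be the matrix whose $j$--th column is $-\Gamma^{-1}[f_{\bu},\Gamma e_j]$, evaluated at $\pi(x)$.

\begin{lemma}\label{track}
There are constants $C,c>0$ with the following property. Let $x\in X\cap O$ and $y^0\in V(x)$. Consider a pulse train based at $\bu$, with indices in $M$ and duration $\theta\leq c\operatorname{dist}(x,\partial O)$. Then there are a trajectory $\mathbf{x}:[0,\theta]\to X\cap O$ of $\Sigma$ from $x$ and a function $y:[0,\theta]\to\R^d$ of bounded variation, with $y(0)=y^0$, such that:
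\begin{itemize}
\item[(P1)] $y(t)\in V(\mathbf{x}(t))$ for almost every $t$ and for $t=\theta$;
\item[(P2)] for $j\in K$, $y_j$ is $C$--Lipschitz; for $i\in M$, $s_iy_i(t)+Ct$ is nondecreasing on every interval that meets no pulse of input $i$;
\item[(P3)] if $t<t'$ lie in the same rest, the vector
\[
v=y(t')-y(t)-\int_t^{t'}\Lambda^{\bu}(\mathbf{x}(\sigma))y(\sigma)\,d\sigma
\]
satisfies $v_j=0$ for $j\in K$ and $s_iv_i\geq0$ for $i\in M$.
\end{itemize}
If the train has no pulses, $\mathbf{x}$ can be taken to be the integral curve of $f_{\bu}$. Moreover:
\begin{itemize}
\item[(P4)] if the train is regular at $\pi(x)$ for the reduced system and $\ell\in\R^d$ is given, $\mathbf{x}$ and $y$ can be chosen so that $\langle\ell,y(\theta)\rangle\leq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take pairs $(x_\nu,x'_\nu)\in R_\nu$ that realize $y^0$. Round the switching times and the final time of the train down to multiples of $\tau_\nu$. Perturb the rounded train by any $p$ with entries in $[0,L\delta_\nu]$, where $L$ does not depend on $\nu$, and give the inputs in $N$ any admissible constant values. The resulting input $u_\nu$ is constant on sampling intervals and, for large $\nu$, $U$--valued. Let $\mathbf{x}_\nu$ be its trajectory from $x_\nu$. Since $R_\nu$ is a simulation, there is a trajectory $\mathbf{x}'_\nu$ from $x'_\nu$, with input $u'_\nu$, such that $(\mathbf{x}_\nu(t),\mathbf{x}'_\nu(t))\in R_\nu$ at all sampling instants. For small $c$ both trajectories stay in a compact subset of $O$.

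Put $z=\pi(\mathbf{x}_\nu)$, $z'=\pi(\mathbf{x}'_\nu)$ and $y_\nu(t)=y_\nu(\mathbf{x}_\nu(t),\mathbf{x}'_\nu(t))$. Differentiating $z'-z=\delta_\nu\Gamma(z')y_\nu$ gives the exact equation
\begin{equation}\label{motion}
\dot{y}_\nu=\Lambda_\nu y_\nu+\delta_\nu^{-1}(u'_\nu-u_\nu)_M,
\end{equation}
where
\[
\Lambda_\nu=\Gamma(z')^{-1}\Bigl(\int_0^1Df_{u_\nu}(z+\sigma(z'-z))\,d\sigma\;\Gamma(z')-D\Gamma(z')f_{u'_\nu}(z')\Bigr).
\]
We have $\Vert\Lambda_\nu\Vert\leq C_2$, with $C_2$ independent of the train, of $L$ and of $\nu$.

We first bound $y_\nu$ between sampling instants. On a sampling interval the rounded, unperturbed train equals a vertex, with signs $s_i^*$. Let $Y$ be the maximum of $\Vert y_\nu\Vert$ on the interval. By (\ref{signs}) and (\ref{motion}), the derivative of $s_i^*y_{\nu,i}$ is at least $-L-C_2Y$ for $i\in M$. So this function lies between its initial value minus $\tau_\nu(L+C_2Y)$ and its final value plus the same amount. The components in $K$ have derivative at most $C_2Y$ in absolute value. Hence $Y\leq C_0+\tau_\nu(L+C_2Y)$, which gives $Y\leq C_0+1$ for large $\nu$. Set $C=C_2(C_0+1)$.

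On each piece of the train, the function $s_i^*y_{\nu,i}+(L+C)t$ is now nondecreasing and bounded. The total variation of $y_\nu$ is therefore bounded uniformly in $\nu$. By (\ref{motion}) it follows that $(u'_\nu-u_\nu)_M\to0$ in $L^1$.

Extend $y_\nu$ and $\mathbf{x}_\nu$ as constants from the rounded final time to $\theta$. Along a subsequence the constant inputs in $N$ converge, $\mathbf{x}_\nu$ converges uniformly to a trajectory $\mathbf{x}$, and by Helly's selection theorem $y_\nu$ converges pointwise to a function $y$. Replacing $y_\nu(t)$ by its value at the last sampling instant changes it by $O(\tau_\nu)$ in $L^1$. Along a further subsequence these sampled values converge to $y(t)$ almost everywhere, which gives (P1). Away from the pulses of input $i$ we have $u_{\nu,i}=\bu_i$, so (\ref{signs}) and (\ref{motion}) give (P2). On compact subintervals of a rest, $\Lambda_\nu\to\Lambda^{\bu}(\mathbf{x})$ in $L^1$, which gives (P3). If there are no pulses we may take $u_\nu=\bu$.

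To obtain (P4) we choose the perturbation. Select $d$ pulses whose endpoint derivatives in the reduced system are independent, and perturb only these, by $p\in\R^d$. Set the inputs in $N$ equal to the midpoints of their ranges plus $p'\in\R^N$. Let $E_\nu(p,p')$ be the endpoint of the trajectory from $x_\nu$. Its projection $Z_\nu(p)$ does not depend on $p'$. Near the origin these maps converge in $C^1$ to the corresponding maps $E$ and $Z$ for the unrounded train from $x$.

The matrix $DZ(0)$ is invertible. The derivative of $E$ with respect to $p'_k$ lies in $\cG_N$ and equals $\theta(g_k(x)+O(\theta))$. So $DE(0)$ is invertible if $c$ is small. By the inverse function theorem there are a neighborhood $W$ of the origin, on which $p'$ is admissible, a ball around $E(0)$, and a constant $\kappa$, such that for all large $\nu$ the set $E_\nu(W)$ contains the ball and
\begin{equation}\label{inverse}
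\Vert p-\tilde{p}\Vert\leq\kappa\Vert Z_\nu(p)-Z_\nu(\tilde{p})\Vert\quad\text{on }W.
\end{equation}

Let $p^0=\kappa C_1\delta_\nu(1,\dots,1)$ and $w_\nu=E_\nu(p^0,0)\in X$. Choose $q_\nu\in R_\nu(w_\nu)$ at which the function
\[
\psi(q)=\langle\ell,\Gamma(Z(0))^{-1}\pi(q)\rangle
\]
is within $\delta_\nu/\nu$ of its supremum over $R_\nu(w_\nu)$. The mesh tends to zero, so $q_\nu\to E(0)$, and $q_\nu=E_\nu(p,p')$ for some $(p,p')\in W$. By (\ref{compare}) and (\ref{inverse}) we have $\Vert p-p^0\Vert\leq\kappa C_1\delta_\nu$. Thus $p$ has entries in $[0,L\delta_\nu]$ with $L=2\kappa C_1$, and we may use $(p,p')$ in the construction above. Then $\mathbf{x}_\nu$ ends at $q_\nu$, and $\mathbf{x}'_\nu$ ends at a point $q'_\nu\in R_\nu(q_\nu)$. By transitivity $q'_\nu\in R_\nu(w_\nu)$, so $\psi(q'_\nu)-\psi(q_\nu)\leq\delta_\nu/\nu$. Dividing by $\delta_\nu$ and passing to the limit gives (P4).
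\end{proof}

We call a pair $(\mathbf{x},y)$ satisfying (P1)--(P3) a \emph{track}. By (A2) and Lemma \ref{pulses} there are regular trains of arbitrarily small duration. For $j\in K$, (P2) and (P4) with $\ell=\pm e_j$ give $\pm y^0_j\leq C\theta$. Therefore
\begin{equation}\label{horizontal}
y_j=0\quad\text{for all }j\in K,\ y\in V(x),\ x\in X\cap O.
\end{equation}

Fix $x$ and $\bu$. We call $\lambda\in\R^M$ \emph{nonpositive} if the mean of $\langle\lambda,y\rangle$ over every rest, of every track from $x$ along a train based at $\bu$, is at most a quantity that depends only on the duration $\theta$ and tends to zero with it. We call $\lambda$ \emph{null} if both $\lambda$ and $-\lambda$ are nonpositive. Let $P=\{i:s_i\lambda_i>0\}$, and write $\lambda=\lambda^+-\lambda^-$ with $\lambda^+$ supported on $P$ and $\lambda^-$ on $M\setminus P$.

\begin{lemma}\label{transfer}
Suppose that $\lambda$ is null, or that $\lambda$ is nonpositive and the reduced system satisfies $\cL^{\bu}_{M\setminus P}+\cG_P=\R^d$ at $\pi(x)$. Then $\langle\lambda^+,y^0\rangle\leq0$ for all $y^0\in V(x)$.
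\end{lemma}

\begin{proof}
In the first case apply Lemma \ref{pulses} with $J=M$, $J'=\varnothing$, and in the second with $J=M\setminus P$, $J'=P$. Fix the resulting pattern and take regular trains with $\theta\to0$. For each of them take a track from $y^0$ that satisfies (P4) with $\ell=\lambda^-$, and put $\varphi^\pm=\langle\lambda^\pm,y\rangle$.

Since $s_i\lambda_i^\pm\geq0$, (P2) shows that $\varphi^\pm$ decreases by at most $O(\theta)$ over any interval that meets no pulse with index in the support of $\lambda^\pm$. On a rest with endpoints $t<t'$ we thus have
\begin{equation}\label{handover}
\varphi^-(t'-)\geq\operatorname{mean}\varphi^--O(\theta)\geq\operatorname{mean}\varphi^+-o(1)\geq\varphi^+(t+)-o(1).
\end{equation}

If $\lambda$ is null, (\ref{handover}) also holds with $\varphi^+$ and $\varphi^-$ exchanged. So if one of the two functions is at least $\varphi^+(0)-o(1)$ at the beginning of a rest, both are at its end. The supports of $\lambda^+$ and $\lambda^-$ are disjoint, so at least one function keeps this bound across the next pulse. The number of pulses is fixed, and we obtain $\varphi^-(\theta)\geq\varphi^+(0)-o(1)$.

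In the second case $\varphi^+$ keeps the bound until the beginning of the rest that separates the two groups of pulses. There (\ref{handover}) passes it to $\varphi^-$, which keeps it until time $\theta$. In both cases $\varphi^+(0)\leq\varphi^-(\theta)+o(1)\leq o(1)$.
\end{proof}

\begin{proposition}\label{step}
If the $R_\nu$ are bisimulation equivalences, there is a nonempty set $I\subseteq M$ such that $N\cup I$ is closed and every $k\in I$ satisfies {\rm(I2)}.
\end{proposition}

\begin{proof}
Let $I(x)$ be the set of $i\in M$ such that $y_i\neq0$ for some $y\in V(x)$, and let $I$ be the union of the sets $I(x)$ over $x\in X\cap O$. It is nonempty by (\ref{horizontal}), since $V(x_0)\neq\{0\}$. As $V(x)=-V(x)$, the conclusion of Lemma \ref{transfer} now says that $\lambda^+$ annihilates $V(x)$.

\smallskip
\emph{Step 1: for $k\in I$, the set $X^k=\{x\in X\cap O:k\in I(x)\}$ has nonempty interior in $\R^n$.}
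Let $\omega(x)=\max\{|y_k|:y\in V(x)\}$. Given a vertex $\bu$, choose $y^0\in V(x)$ with $s_ky^0_k=\omega(x)$, and use the train without pulses. By (P1) and (P2), $\omega$ decreases by at most $C\theta$ along an integral curve of $f_{\bu}$ of small duration $\theta$. So if $\omega(x)>0$, then $\omega>0$ at all points reached from $x$ by switching among the $f_{\bu}$ for a short total time. Theorem \ref{krener} gives the claim.

\smallskip
\emph{Step 2: if $\lambda\in\R^M$ annihilates $V(x)$, then $\lambda_k=0$ for all $k\in I(x)$.}
By (P1) and upper semicontinuity, $\lambda$ is null for every vertex. If $\lambda_k\neq0$, choose a vertex with $s_k\lambda_k>0$ and $s_i\lambda_i\leq0$ for $i\neq k$. Then $\lambda^+=\lambda_ke_k$ annihilates $V(x)$ by Lemma \ref{transfer}, so $k\notin I(x)$.

\smallskip
\emph{Step 3: $\Lambda^{\bu}_{jk}=0$ on $O$ for $j\in K$, $k\in I$ and every $\bu$.}
Along any track the components of $y$ in $K$ vanish, by (\ref{horizontal}), (P1) and (P2). Since $\Lambda^{\bu}(\mathbf{x}(t))=\Lambda^{\bu}(x)+O(\theta)$, (P3) shows that $\lambda=(\Lambda^{\bu}_{ji}(x))_{i\in M}$ is null. Lemma \ref{transfer}, applied to $\lambda$ and to $-\lambda$, shows that $\lambda^+$ and $\lambda^-$ annihilate $V(x)$. By Step 2, $\Lambda^{\bu}_{jk}$ vanishes on $X^k$. By Step 1 and analyticity it vanishes on $O$.

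Lemma \ref{module} now applies to the reduced system and gives
\begin{equation}\label{transversal}
\cL^{\bu}_{M\setminus P}+\cG_P=\R^d\quad\text{on }\pi(X\cap O),\text{ for all }P\subseteq I\text{ and all }\bu.
\end{equation}

\smallskip
\emph{Step 4: $N\cup I$ is closed.}
Let $j\in M\setminus I$. Along any track the components of $y$ outside $I$ vanish almost everywhere. By (P3), the integral of $s_j(\Lambda^{\bu}(\mathbf{x})y)_j$ over a rest is at most zero. So the vector $\lambda$ with $\lambda_i=s_j\Lambda^{\bu}_{ji}(x)$ for $i\in I$, and $\lambda_i=0$ otherwise, is nonpositive. By (\ref{transversal}) and Lemma \ref{transfer}, $\lambda^+$ annihilates $V(x)$. Step 2 gives
\[
s_js_k\Lambda^{\bu}_{jk}(x)\leq0\quad\text{for all }k\in I(x)\text{ and all }\bu.
\]
Switching $\bu_k$ to the opposite bound reverses $s_k$. It changes neither $s_j$ nor $[f_{\bu},g_k]$, because $j\neq k$ and $[g_k,g_k]=0$. Hence $\Lambda^{\bu}_{jk}=0$ on $X^k$. Together with Step 3, this shows that the vector fields of $\Sigma$ satisfy $[f_{\bu},g_k]\in\cG_{N\cup I}$ on $X^k$, which suffices by Step 1.

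\smallskip
\emph{Step 5: every $k\in I$ satisfies {\rm(I2)}.}
Let $x\in X^k$, and suppose that $\cL^{\bu}_{\cI\setminus\{k\}}(x)=\R^n$. By Lemma \ref{pulses}, the reduced system has arbitrarily short regular trains with no pulse of input $k$. Then (P2) and (P4) with $\ell=s_ke_k$ give $s_ky^0_k\leq C\theta$ for every $y^0\in V(x)$. Letting $\theta\to0$ contradicts $k\in I(x)$. So this distribution has rank less than $n$ on $X^k$, and by Step 1 and analyticity on all of $\R^n$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that no $\varepsilon_0$ exists. Then there are bisimulation equivalences $R_\nu$, with sampling times and meshes tending to zero, each of which has a class not contained in a leaf of $\cG_{N_*}$.

Start with $N=\varnothing$. If the transverse mesh is positive for infinitely many $\nu$, pass to that subsequence and enlarge $N$ by Proposition \ref{step}. After at most $m$ enlargements we reach a closed set $N$, all of whose elements satisfy (I2), such that the classes of some $R_\nu$ lie in leaves of $\cG_N$. To obtain a contradiction it suffices to show that $N\subseteq N_*$.

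Let $k\in N$. Lemma \ref{module} with $P=\{k\}$ and (A2) give $\cL^{\bu}_{\cI\setminus\{k\}}+\cG_{\{k\}}=\R^n$ on $X$. By (I2), $g_k$ does not belong to $\cL^{\bu}_{\cI\setminus\{k\}}$, while the other $g_i$ do. Therefore
\[
\cL^{\bu}_{\cI\setminus\{k\}}\cap\cG_N=\cG_{N\setminus\{k\}}\quad\text{on }X.
\]
For $i\in N$, the bracket $[f_{\bu},g_i]$ lies in $\cG_N$, and in $\cL^{\bu}_{\cI\setminus\{k\}}$ for every $k\in N\setminus\{i\}$. So it is a multiple of $g_i$ on $X$. Since $X$ has nonempty interior, $i$ satisfies (I1). This proves the first assertion.

Leaves of dimension less than $n$ have measure zero, so countably many of them cannot cover $X$. Under the hypothesis of (a) we thus have $|N_*|=m=n$. By (I1), for $i\neq j$ the bracket $[g_i,g_j]$ is a multiple of both $g_i$ and $g_j$, and so it vanishes. Choose local coordinates with $g_i=\partial/\partial x_i$. Then (I1) says that $\partial f_j/\partial x_i=0$ for $j\neq i$, which is (\ref{decoupled}).

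If $N_*=\varnothing$ the leaves are points, which gives (b). If $m=1$, condition (I1) would give $\cL=\cG_{\{1\}}$ on $X$, and this contradicts (A2) when $n\geq2$.
\end{proof}

The restriction on the sampling time cannot be dropped, as the following example shows.

\begin{example}\label{slow}
Let $\dot{x}=Ax+u$ with $U=[-1,1]^2$, with constant labels only, and with
\[
A=\begin{bmatrix}-1&-\omega\\ \omega&-1\end{bmatrix},\qquad\tau=\ln2,\qquad\omega=2\pi/\tau.
\]
Large discs are invariant and satisfy (A1) and (A2). No input is isolated, since $A$ has no real eigenvector. Here $e^{A\tau}$ is half the identity, and in the coordinates $z=-2Ax$ the successors of $z$ form the square $z/2+[-1,1]^2$. For a positive integer $k$, the values of $\lfloor kz_i^+\rfloor$ over the successors $z^+$ are the integers within $k$ of $\lfloor kz_i/2\rfloor$, and this number depends only on $\lfloor kz_i\rfloor$. So the half--open squares of side $1/k$ define a bisimulation equivalence, and there are finite exact models of every precision.
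\end{example}

\subsection{Overlaps and simulation preorders}
Theorem \ref{main} also constrains approximate models. Let $T$ be a countable transition system with states $Q$ and output $H:Q\to\R^n$. A relation $S\subseteq X\times Q$ is an $\varepsilon$--approximate bisimulation \cite{GP,PGT} if $\Vert x-H(q)\Vert\leq\varepsilon$ for all $(x,q)\in S$, and every transition of either member of such a pair is matched by a transition of the other that leads to a pair in $S$. We call the sets $S^{-1}(q)$ the \emph{cells}, and assume that they cover $X$.

\begin{corollary}\label{overlap}
Under the assumptions of Theorem \ref{main}, suppose that $\Sigma$ is not decoupled and that $\tau\leq\varepsilon_0$. Then, however small $\varepsilon$ is, some two states at distance more than $\varepsilon_0$ are joined by a finite chain of overlapping cells. In particular, if $2\varepsilon\leq\varepsilon_0$, then $S$ is not the graph of a map $X\to Q$.
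\end{corollary}

\begin{proof}
If $x$ and $x'$ lie in the cell of $q$, a transition of $x$ is matched by one of $q$, which is matched by one of $x'$. The two successors again share a cell. So being joined by a chain of overlapping cells is a bisimulation equivalence with countably many classes. By Theorem \ref{main}(a) its mesh exceeds $\varepsilon_0$. If $S$ were a map, this mesh would be at most $2\varepsilon$.
\end{proof}

Under a further rank condition, symmetry of the relation is not needed.

\begin{theorem}\label{simulation}
Under the assumptions of Theorem \ref{main}, suppose that for every vertex $\bu$ the $2m$ vector fields $g_i$, $[f_{\bu},g_i]$, $i\in\cI$, are independent on $X$. There exists $\varepsilon_0>0$ such that, for $\tau\leq\varepsilon_0$, equality is the only simulation preorder of $T_\tau(\Sigma)$ of mesh at most $\varepsilon_0$.
\end{theorem}

\begin{proof}
Otherwise the construction of Section \ref{sec:limit} applies with $N=\varnothing$. By (\ref{horizontal}) there are $y^0\in V(x_0)$, $k\in\cI$ and a vertex with $s_ky_k^0>0$. Take a track along the train without pulses, and let $\bar{y}\in\R^M$ be the mean of $y$. By (P3), the components of $\Lambda^{\bu}(x_0)\bar{y}$ in $K$ are $O(\theta)$. The $K\times M$ block of $\Lambda^{\bu}(x_0)$ is injective by hypothesis, so $\bar{y}=O(\theta)$. But $s_k\bar{y}_k\geq s_ky^0_k-C\theta$ by (P2), which is a contradiction for small $\theta$.
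\end{proof}

All the rank conditions hold for a fully actuated mechanical system $\ddot{q}=h(q,\dot{q})+G(q)u$ with $G(q)$ invertible. Under fast sampling and fine observation, no state of such a system in a compact invariant set simulates another. Quotients by simulation equivalence therefore give no reduction either.

\section{Linear control systems}

We now specialize to $\dot{x}=Ax+Bu$ on $X=\R^n$, where the decoupled case can be settled too. We use the following result.

\begin{theorem}[{\cite[Theorem 1.4(i)]{AK}}]\label{spectrum}
Let $1<q\leq2^{1/3}$. If the finite sums $\sum_{j\geq0}w_jq^j$ with $w_j\in\{0,1\}$ are arranged in increasing order, the differences between consecutive terms tend to zero.
\end{theorem}

The statement in \cite{AK} excludes Pisot numbers, of which there are none in this range.

\begin{theorem}\label{linear}
Suppose that $(A,B)$ is controllable, that $B$ has independent columns, and that $a_i<0<b_i$ for all $i$. There exists $\tau_0>0$ such that, for each $\tau\leq\tau_0$, the following are equivalent:
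\begin{itemize}
\item[(i)] $T_\tau(\Sigma)$ has exact symbolic models of every precision $\varepsilon>0$ on $\R^n$;
\item[(ii)] $A=0$ and every ratio $a_i/b_i$ is rational.
\end{itemize}
\end{theorem}

By controllability, (ii) forces $B$ to be invertible. The implication from (ii) to (i) is the grid construction for rectangular automata \cite{HK}.

\begin{proof}
Assume (ii) and use the coordinates $B^{-1}x$. There are arbitrarily small $\eta_i>0$ with $\tau a_i,\tau b_i\in\eta_i\mathbb{Z}$. The products of the intervals $[j\eta_i,(j+1)\eta_i[$ are the classes of a bisimulation equivalence, which gives (i).

For the converse, we first observe that Theorem \ref{main} holds for linear systems with $X=\R^n$. All the brackets (\ref{brackets}) are constant, so $\pi$ can be taken linear and global, and $\Gamma$ and $\Lambda_\nu=\Lambda^{\bu}$ are constant. Replace the sets $V(x)$ by the single set $V$ of all limits of displacements of related pairs, with no condition on their location. Equation (\ref{motion}) and the regularity of a train do not involve this location. In the proof of (P4), the map $E_\nu-E_\nu(0)$ is linear, independent of $x_\nu$, and converges to an invertible map, while $q_\nu-E_\nu(0)\to0$. So Lemma \ref{track} holds with $y(t)\in V$ in (P1) and without $\mathbf{x}$. Step 1 of Proposition \ref{step} is not needed, and the rest of the proof is unchanged.

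Choose $\tau_0\leq\varepsilon_0$ with $e^{\Vert A\Vert\tau_0}\leq2^{1/3}$, and assume (i). Then $m=n$ and all inputs are isolated, so in the coordinates $B^{-1}x$ the system is $\dot{x}_i=\alpha_ix_i+u_i$. Put
\[
\rho_i=e^{\alpha_i\tau},\qquad\kappa_i=\int_0^\tau e^{\alpha_it}dt,\qquad r=\min_i\kappa_i\min\{-a_i,b_i\}.
\]
The successors of $x$ form the box $\prod_i[\rho_ix_i+\kappa_ia_i,\rho_ix_i+\kappa_ib_i]$, which contains the ball of radius $r$ around $e^{A\tau}x$. Take an exact model of precision $\varepsilon\leq r/2$ in these coordinates.

Fix $i$, and let $\phi_0(t)=\rho_it+\kappa_ia_i$ and $\phi_1(t)=\rho_it+\kappa_ib_i$. Say that a pair of equivalent states \emph{spans} an interval if the interval lies between their $i$--th coordinates. Countably many hyperplanes do not cover $\R^n$, so some pair $(x,x')$ spans a compact interval $J$ of length $|J|>0$. Move the lower member to a successor with the least possible $i$--th coordinate, and match this transition from the upper member. The new pair spans $\phi_0(J)$. Moving the upper member as far up as possible gives a pair that spans $\phi_1(J)$. The mesh is finite, so $\rho_i\leq1$. This holds for every $i$.

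In each such step the other coordinates of the moved state can be chosen freely in their ranges. By induction, for every composition $\phi_w$ of $k$ of the maps $\phi_0,\phi_1$, there is a pair that spans $\phi_w(J)$ and whose other coordinates are within $\varepsilon$ of those of $e^{Ak\tau}x$.

Let $J_w=\phi_0(\phi_w(J))$. Consider any $p$ with $p_i\in J_w$ whose other coordinates are within $\varepsilon$ of those of $e^{A(k+1)\tau}x$. Since $2\varepsilon\leq r$, it is a successor of the lower member of that pair. So $p$ is equivalent to a successor $p'$ of the upper member, and $p'_i\geq\max J_w$.

Take finitely many words $w$, all of the same length $k$ unless $A=0$. We claim that the left halves of the intervals $J_w$ cannot cover an interval $[t-\varepsilon,t+\varepsilon]$. If they did, consider the class of the point with $i$--th coordinate $t$ and with the other coordinates of $e^{A(k+1)\tau}x$. Every point of this class would be equivalent to one whose $i$--th coordinate is larger by at least $\min_w|J_w|/2$. This is impossible, because the class is bounded.

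Suppose that $\alpha_i<0$, and let $q=1/\rho_i\leq2^{1/3}$ and $h=\kappa_i(b_i-a_i)\geq2r$. For words of length $k$, the intervals $J_w$ have length $\rho_i^{k+1}|J|$ and left endpoints
\[
c_k+h\rho_i^k\sum_{j<k}w_jq^j,\qquad w_j\in\{0,1\},
\]
where $c_k$ does not depend on $w$. Every sum of Theorem \ref{spectrum} that is less than $q^k$ occurs here. By that theorem, for large $k$ each point of $[q^k/4,3q^k/4]$ exceeds one of these sums by less than $\rho_i|J|/(2h)$. The left halves then cover $c_k+[h/4,3h/4]$, which has length at least $2\varepsilon$. This contradicts the claim, so $A=0$.

Now the intervals $J_w$ are the translates $J+\tau(ja_i+lb_i)$ with integers $j\geq1$ and $l\geq0$. If $a_i/b_i$ were irrational, these shifts would be dense in $\R$, since $a_i<0<b_i$. This again contradicts the claim, and (ii) follows.
\end{proof}

\section{Exact and approximate models of a pendulum}

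The pendulum studied in \cite{PGT} is
\[
\dot{x}_1=x_2,\qquad\dot{x}_2=-1.96\sin x_1-6x_2+u,\qquad u\in[-1.5,1.5].
\]
In the coordinates $x_1$ and $w=x_1+x_2/3$ it reads
\[
\dot{x}_1=3(w-x_1),\qquad\dot{w}=3(x_1-w)+(u-1.96\sin x_1)/3.
\]
The second right--hand side is increasing in $x_1$, and $1.96\sin1>1.5$. So the parallelogram $X=\{|x_1|\leq1,\ |w|\leq1\}$ is invariant.

On $X$ the Jacobian has diagonal entries $-3$, upper right entry $3$, and lower left entry between $0$ and $2.65$. In the norm $\max\{|x_1|,|w|/0.94\}$ its matrix measure is at most $-0.18$, so two trajectories with the same input approach each other at this rate. Given $\tau,\varepsilon>0$, let $\eta=(1-e^{-0.18\tau})\varepsilon$. Take a finite $\eta$--net of $X$ in this norm, and put $q\to q'$ when a successor of $q$ is within $\eta$ of $q'$. By the argument of \cite[Theorem 4.1]{PGT}, being at distance at most $\varepsilon$ is an approximate bisimulation between $T_\tau(\Sigma)$ and this finite system. Thus approximate models exist for every sampling time and every precision.

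On the other hand, in the original coordinates $g=(0,1)$ and $[f_u,g]=(-1,6)$ are independent everywhere, so Theorems \ref{main} and \ref{simulation} apply. Fix a small sampling time and any finite partition of $X$ into sufficiently small cells. The coarsest bisimulation that refines this partition is equality, and the partition refinement algorithm never terminates. By Corollary \ref{overlap}, the overlaps between the cells of the approximate models cannot be removed by any redesign of comparable precision.

\section{Discussion}

We return to the three lines of research listed in the introduction.

\textbf{Exact bisimulations:}
Theorem \ref{linear} is a converse to the construction of \cite{HK} within its class of linear systems. The other known constructions lie outside our assumptions. Those of \cite{TP} use unconstrained inputs, whereas (P2) comes from the input bounds. In \cite{GDLB} all modes share an equilibrium, at which accessibility fails. The bisimulations of \cite{LPS} abstract from time. The models of \cite{FT}, like the lattices of reachable states in \cite{BMP}, concern discrete sets of inputs. Invariant distributions also appear in the reduction of control systems by smooth bisimulations \cite{vdS}. There the relation is assumed to be a manifold, while here the distribution is extracted from relations with no regularity.

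\textbf{Relaxed notions:}
Theorem \ref{main} confirms the expectation behind \cite{PGT}. Under its assumptions, and apart from decoupled systems, exact bisimulation has to be relaxed, however stable the system is. Corollary \ref{overlap} adds that an accurate bisimilar model cannot be connected to the system through a static single--valued quantizer. One has to give up either the matching in both directions, as in \cite{ZPMT,RWR}, or the partition, as in \cite{PGT} and in the overlapping abstractions of \cite{WO}.

\textbf{Obstructions:}
The examples of \cite{Hen,LPS} and the determinism criterion of \cite{Lun} concern prescribed partitions. The closest results we know that allow a free choice of model are \cite[Example 4.2]{PGT}, for an unstable scalar system, and \cite[Theorem 4]{FT}, for unstable linear systems with matched inputs and topologically regular classes. Both rest on the divergence of trajectories. The bounds of \cite{DG} relate the size of an abstraction to its accuracy. Our obstruction comes instead from accessibility and input saturation. In spirit it is close to Newman's theorem \cite{New} that a nontrivial periodic transformation of a connected manifold cannot have uniformly small orbits.

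Several questions remain open. The threshold $\varepsilon_0$ is obtained by contradiction and is not explicit. For nonlinear systems decoupling is only a necessary condition, and we have not determined which systems of the form (\ref{decoupled}) have exact models. The proof of Theorem \ref{linear} suggests that this is an arithmetic question. Finally, we do not treat slow sampling, where resonances such as that of Example \ref{slow} occur, nor time--abstract bisimulation or language equivalence.

\end{document}
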